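# Rank-Matched Patches: Optimal Layouts for Low-Rank Matrix Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator built on shared row and column subspaces depends on how the data are arranged into a matrix. CoreFlow optionally cuts an $m\times m$ field into $m$ square patches. We determine the best arrangement, up to a constant factor in the core rank $R$ and an arbitrarily small additional loss. For every stationary field, seen at a random orientation and zoom, cutting the field into $R$ square patches is as good as any other fixed rearrangement of its entries. In the same sense, for $R$ up to a small multiple of $m$, CoreFlow's rule is the worst rectangular patch shape. We find every possible polynomial gap between these two rules and the unpatched matrix. For Gaussian fields, the optimal layout can be fitted from a number of incomplete matrices that does not depend on $m$, $R$, or the field.

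## 1 Introduction

Fields in climate science, astronomy and imaging are recorded on large grids, often in few copies. CoreFlow, due to Wu, Zhu and Xie [1], writes each sample as $M\approx USV^\top$, with $U,V$ common to all samples, and trains a flow on the $R\times R$ core $S$. Whatever the two subspaces discard cannot be generated.

Before learning the subspaces, CoreFlow may *patchify* the data: it cuts the field into $\sqrt m\times\sqrt m$ patches and makes each patch a row. The evidence offered in [1] is that the singular values of the patched matrices decay faster. However, the generator needs subspaces that are *shared* across samples, which is a different requirement. This raises a question: among all ways of arranging the entries into a matrix, which one minimizes the shared rank?

We answer it for stationary fields, with no assumption on their spectrum. Our *contributions* are: (i) *Best and worst layouts.* Using as many patches as the rank is optimal among all rearrangements, while the rule of [1] is the worst patch shape (Theorem 4.4). (ii) *All possible gaps.* We determine exactly which triples of growth exponents the two rules and the unpatched matrix can have (Theorem 4.6). (iii) *Few-sample learning.* For Gaussian fields, one SVD of a bounded number of incomplete matrices competes with the population optimum of every layout (Theorem 4.7).

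### 1.1 Related Works

*Shared subspaces and rearrangement.* The Stage-I loss of CoreFlow is that of generalized low-rank approximation [2]. The closest earlier work is by Xu et al. [3], who propose permuting entries to lower this loss and search for a permutation iteratively. Hasegawa [4] studies how merging tensor modes changes reconstruction error. We know of no earlier optimality result over all rearrangements.

*Patchifying one matrix.* The patch matrix is the rearrangement used for Kronecker approximation [5]. Blocks of side $\sqrt m$ were used for image compression in [6], and KoPA [7] selects the block shape by an information criterion. These methods fit their factors to a single matrix.

*Spectra of stationary covariances.* For a fixed spectral density, block transform coding and circulant approximation are classical [8, 9]. Proposition 4.8 is an application of those tools, whereas our main theorems are uniform over all spectral measures. Frequency buckets and Taylor expansion within a bucket appear in Toeplitz low-rank approximation [10]. Averaging a second moment over views follows Kaufman's proof of the projection theorem [11] and resembles hashing in sparse Fourier algorithms [12]. The additional ingredient here is a count of row–column incidences that handles all scales and any layout.

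## 2 Preliminaries

### 2.1 Reconstruction loss and generation error

For $U,V$ with orthonormal columns, let $\mathcal L_{\rm rec}(U,V)=\mathbb E\|M-UU^\top MVV^\top\|_F^2$. Let $p_S$ be the law of $U^\top MV$, and let $\hat p_M$ be the law of $U\hat SV^\top$ with $\hat S\sim\hat p_S$. Every coupling of the cores lifts to a coupling of the matrices, so Pythagoras' theorem gives
$$W_2^2(\hat p_M,p_M)=\mathcal L_{\rm rec}(U,V)+W_2^2(\hat p_S,p_S).$$
Thus the Stage-I loss is exactly the squared generation error left by a perfect flow.

### 2.2 Stationary fields and views

Write $e(t)=e^{2\pi it}$ and $\hat\nu(x)=\int e(\xi\cdot x)\,d\nu(\xi)$. A real field $F$ on $\mathbb R^2$ is *stationary with spectral measure* $\mu$ if $\mathbb E[F(x)F(y)]=\hat\mu(x-y)$. We normalize the symmetric measure $\mu$ to have mass one.

A *view* is a complex number $g$ with $1\le|g|\le2$, acting on $\mathbb R^2=\mathbb C$ by multiplication. It fixes the orientation and spacing of the sensor grid.

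For $L>0$, an *$L$-cell* is a square $(z+[0,1)^2)/L$ with $z\in\mathbb Z^2$. Define
$$T_L(n)=\text{the }\mu\text{-mass outside the }n\text{ heaviest }L\text{-cells}.$$

## 3 Algorithm

### 3.1 Settings and Goal

A sample consists of the values $F(gx)$ at the pixels $x\in G=\{0,\dots,m-1\}^2$. A *layout* is any bijection $\sigma:[m_1]\times[m_2]\to G$, where $m_1m_2=m^2$. It produces the matrix $M^\sigma_{ij}=F(g\sigma(i,j))$. Its optimal relative Stage-I loss is
$$\mathcal L_\sigma(R)=m^{-2}\min_{P,Q}\ \mathbb E\|M^\sigma-PM^\sigma Q\|_F^2 .$$
The minimum is over real orthogonal projections of rank at most $R$. The view is held fixed, so $P$ and $Q$ may depend on it.

A *patch layout* tiles $G$ by $p_1\times p_2$ rectangles and makes each rectangle a row. The *raw* layout has $1\times m$ patches and returns the original matrix. The *square* layout of [1] has $\sqrt m\times\sqrt m$ patches.

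**Goal.** Choose $\sigma$ so that $\mathcal L_\sigma$ is small at as low a rank as possible.

**Notation.** $C$ denotes an absolute constant that may change between occurrences. The operator and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. To avoid cropping, $m$ is a power of four, except in Proposition 4.8.

### 3.2 Stage I: rank-matched patchification

**Algorithm 1.** The input is a rank $R\ge1$ and $N$ training fields.

1. Let $q^2$ be the largest power of four not exceeding $\min(R,m)$, and put $p=m/q$.
2. Set missing entries to zero and cut each field into $q^2$ patches of size $p\times p$.
3. Stack all $Nq^2$ patches as rows, and let $\hat V$ contain the top $q^2$ right singular vectors.
4. Return $U=I_{q^2}$ and $\hat V$.

We call this layout *matched* and write $\mathcal L_{\rm match}(R)$ for its optimal loss at rank $q^2$. This loss is zero when $R\ge m$. In the notation of [1], the patch side changes from $(HW)^{1/4}$ to about $(HW/R)^{1/2}$. Stage II is unchanged.

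## 4 Theoretical Properties

We first bound the population losses by the spectral tails $T_L(n)$, and then compare layouts. Proofs are in Appendix A.

**Assumption 4.1 (Stationary field in a random view).** The spectral measure $\mu$ is arbitrary and may depend on $m$. One view $g$ is drawn uniformly from the annulus $1\le|g|\le2$, independently of the field, and is used for all samples. A layout may depend on $\mu$, $m$ and $R$, but not on $g$.

**Proposition 4.2 (Upper bounds).** *For every view and all integers $n,k\ge1$:*

- *(a) $\mathcal L_{\rm match}(R)\le T_{m/\sqrt n}(n)+2^{-k}$ if $R\ge Ck^2n$.*
- *(b) $\mathcal L_\sigma(R)\le T_m(n)+2^{-k}$ for every patch layout $\sigma$ if $R\ge Ck^2n$.*
- *(c) $\mathcal L_{\rm raw}(R)\le T_L(n)+2^{-k}$ if $L\le m$ and $R\ge Cknm/L$.*

The next proposition shows that no layout improves on (a), and that the square layout does not improve on (b).

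**Proposition 4.3 (Lower bounds).** *Let Assumption 4.1 hold, let $\sigma$ be any layout, and let $1\le n\le m$ be an integer. Then*
$$\mathbb E_g\mathcal L_\sigma(R)\ge\big(1-C\sqrt{R/n}\big)\,T_{m/\sqrt n}(n).$$
*If $\delta\in(0,1)$ and $n\ge C\delta^{-3}R$, each of the following holds with probability at least $1-\delta$:*
$$\mathcal L_\sigma(R)\ge(1-\delta)\,T_{m/\sqrt n}(n),\qquad \mathcal L_{\rm sq}(R)\ge(1-\delta)\,T_m(n).$$

**Theorem 4.4 (Best and worst layouts).** *Let Assumption 4.1 hold. Fix $\delta\in(0,1)$, an integer $k\ge1$ and $R\ge1$, and put $K=Ck^2\delta^{-3}$.*

*(i) For every layout $\sigma$, with probability at least $1-\delta$,*
$$\mathcal L_{\rm match}(KR)\le\frac{\mathcal L_\sigma(R)}{1-\delta}+2^{-k}.$$

*(ii) If $KR\le m$, then with probability at least $1-\delta$, every patch layout $\sigma$, including the raw one, satisfies*
$$\mathcal L_\sigma(KR)\le\frac{\mathcal L_{\rm sq}(R)}{1-\delta}+2^{-k}.$$

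**Remark 4.5 (Why the square rule fails).** A row of the patch matrix sees a small window, which can make every sample nearly low-rank. A column, however, is a subsampled copy of the whole field. In a random view, subsampling preserves the field's effective dimension until it reaches the number of patches. The factor $U$ must then describe the whole field with only $R$ vectors. The matched layout never compresses across patches.

To measure the gaps, let $R_\bullet(\varepsilon)$ be the least integer $R\ge1$ such that $\mathcal L_\bullet(R')\le\varepsilon$ for all $R'\ge R$. A sequence of spectral measures $(\mu_m)$ *has exponents* $(a,b,c)$ if, for every $\varepsilon\in(0,1)$,
$$\big(\log_mR_{\rm match}(\varepsilon),\ \log_mR_{\rm raw}(\varepsilon),\ \log_mR_{\rm sq}(\varepsilon)\big)\to(a,b,c)\quad\text{in probability}.$$

**Theorem 4.6 (All possible gaps).** *Under Assumption 4.1, some sequence has exponents $(a,b,c)$ if and only if*
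$$0\le a\le b\le c\le1,\qquad b\le\tfrac32a,\qquad c\le2a.$$

So the square rule can square the required rank, while the matched rule can reduce it to its $2/3$ power. Neither exponent can be exceeded.

We next turn to finite samples. Let $\hat{\mathcal L}$ be the relative population loss of the subspaces returned by Algorithm 1.

**Theorem 4.7 (Few incomplete samples suffice).** *Let Assumption 4.1 hold with $F$ centered Gaussian. Take $N$ independent training fields, with each entry missing independently with probability $p_{\rm miss}<1$. For $\delta\in(0,\frac12)$, put $\kappa=C\log^2(1/\delta)/(1-p_{\rm miss})$. If $R_0\ge1$, $N\ge\kappa\delta^{-2}$, and Algorithm 1 uses $q^2\ge\kappa\delta^{-4}R_0$ patches, then*
$$\mathbb E\hat{\mathcal L}\le\min_\sigma\ \mathbb E_g\mathcal L_\sigma(R_0)+\delta .$$
*The minimum is over all layouts. The left expectation is over the view, the samples and the masks.*

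When $R$ is proportional to $m$, constant factors matter. For a fixed spectral density they can be computed exactly.

**Proposition 4.8 (Fixed compression ratio).** *Fix a view, and suppose the pixel field has a spectral density $f$ on $\mathbb T^2=(\mathbb R/\mathbb Z)^2$. Put $\Lambda(t)=\sup_{|S|\le t}\int_Sf$. Let $m\to\infty$ and $R^2/m^2\to\rho\in(0,1)$. Take $m$ a perfect square for the square layout, and exactly $R=q^2$ patches with $q\mid m$ for the matched layout. Then*
$$\mathcal L_{\rm sq}\to1-\sqrt\rho\,\Lambda(\sqrt\rho),\qquad \mathcal L_{\rm raw}\to1-\sup_{A,B}\int_{A\times B}f,\qquad \mathcal L_{\rm match}\to1-\Lambda(\rho),$$
*where $A,B\subset\mathbb T$ are symmetric sets of measure $\sqrt\rho$. The last limit is also that of population PCA with $R^2$ components.*

## 5 Examples

### 5.1 Main results

The table gives the order of the rank needed for a fixed loss $\varepsilon\in(0,1)$. The first two rows hold with probability at least $1-\delta$, with constants depending on $\varepsilon$ and $\delta$.

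| $\mu$ is uniform on | View | Matched | Raw | Square |
|---|---|---|---|---|
| a disc of radius $r/m$, $1\le r\le\sqrt m$ | random | $r$ | $r$ | $r^2$ |
| a circle of radius $1/4$ | random | $m^{2/3}$ | $m$ | $m$ |
| $[-\frac12,\frac12]\times\{0\}$ | $g=1$ | $m^{2/3}$ | $m$ | $m^{1/2}$ |

**Smooth fields.** The $n$ heaviest cells cover a fraction of the disc of order $\min(1,n^2/r^2)$ at scale $m/\sqrt n$, and of order $\min(1,n/r^2)$ at scale $m$. Propositions 4.2 and 4.3 give the first row.

**Random waves.** For the circle, the two fractions have orders $\min(1,n^{3/2}/m)$ and $\min(1,n/m)$. A raw row has an arcsine spectral law. The energy that a rank-$R$ projection retains from a unit sinusoid is at most one, and its integral over the frequency is at most $R/m$. Hence the raw layout retains at most $C\sqrt{R/m}$.

**Aligned stripes.** In the last row, $M_{ij}=z_i$ with uncorrelated $z_i$. Directly, $\mathcal L_{\rm raw}(R)=1-R/m$, $\mathcal L_{\rm match}(q^2)=(1-q^3/m)_+$ and $\mathcal L_{\rm sq}(\sqrt m)=0$. Both parts of Theorem 4.4 therefore fail at this view, so exceptional views must be excluded. In a random view, the square layout needs rank of order $m$ for the same field.

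### 5.2 Discussion

*Per-sample spectra can mislead.* Suppose $f$ is supported in $[-\sqrt\rho/2,\sqrt\rho/2]^2$. The square patch matrices then have approximate rank at most $\rho m$, well below $R=\sqrt\rho\,m$. Yet the square layout asymptotically loses a fraction $1-\sqrt\rho$ of the variance, which is 70% at $\rho=9\%$. The raw and matched layouts lose nothing in the limit.

*When the square rule helps.* At ranks well below $m$, a polynomial gain requires an exceptional view or a nonstationary field. The horizontal bands cited in [1] resemble the stripes example. Our theorems do not contradict the experiments reported there.

## 6 Conclusions

For a stationary field in a random view, the number of patches should equal the core rank. In the sense of Theorem 4.4, this rule is optimal among all rearrangements for every spectrum. The results use CoreFlow's common rank bound for the two factors, and their absolute constants are not optimized. Theorem 4.7 concerns the learned subspaces, not the imputation of training cores. Nonstationary fields and layouts chosen after seeing the view remain open.

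## Appendix A. Proofs

Let $W_\xi$ be the matrix with entries $m^{-1}e(\xi\cdot g\sigma(i,j))$. It has unit Frobenius norm, and stationarity gives
$$\mathcal L_\sigma(R)=\min_{P,Q}\int\big(1-\|PW_\xi Q\|_F^2\big)\,d\mu(\xi).\tag{1}$$
For a patch layout, $W_\xi=v_\xi u_\xi^\top$. Here $v_\xi$ and $u_\xi$ are the unit-normalized restrictions of $x\mapsto e(\xi\cdot gx)$ to the patch corners and to the first patch. The integrand in (1) is then at most
$$\|v_\xi-Pv_\xi\|^2+\|u_\xi-Qu_\xi\|^2.\tag{2}$$

**Lemma A.1.** *Let $S\subset[0,L)^2$ be finite and let $\Delta$ be an $L$-cell. There is a real orthogonal projection $Q_\Delta$ of rank at most $Ck^2$ such that $u=|S|^{-1/2}(e(\xi\cdot gx))_{x\in S}$ satisfies $\|u-Q_\Delta u\|\le2^{-k}$ for all $\xi\in\Delta$.*

*Proof.* Fix $\xi_0\in\Delta$. Then $|2\pi(\xi-\xi_0)\cdot gx|\le8\pi$ on $S$. The Taylor polynomial of $e((\xi-\xi_0)\cdot gx)$ of degree less than $D=140k$ has error at most $(8\pi)^D/D!\le2^{-k}$. Project onto the span of the real and imaginary parts of $e(\xi_0\cdot gx)x_1^ix_2^j$ for $i,j<D$. ∎

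### Proof of Proposition 4.2

(a) We may assume $R<m$. Then $q^2>R/4\ge n$, so a patch has side at most $L=m/\sqrt n$. Take $P=I$. Let $Q$ project onto the sum of the spaces in Lemma A.1 for the $n$ heaviest $L$-cells. Its rank is at most $q^2$ when the constant in (a) is large enough. Apply (2) on these cells, and bound the integrand by one elsewhere.

(b) Use the same construction for both $P$ and $Q$, with $L=m$. Note that $2\cdot4^{-k}\le2^{-k}$.

(c) Now $u_\xi$ and $v_\xi$ have the form $m^{-1/2}(e(\zeta t))_{0\le t<m}$, where $\zeta$ is a coordinate of $\bar g\xi$. As $\xi$ ranges over an $L$-cell, $\zeta$ lies in at most $4m/L$ intervals of length $1/m$. On each interval, the one-variable form of the Taylor argument needs $Ck$ vectors. ∎

For the lower bounds, let $\nu$ be a probability measure on $\mathbb R^2$ and put $\psi(|x|)=\mathbb E_g|\hat\nu(gx)|^2$. Then $\psi(0)=1$ and
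$$\psi(s)=\frac1{3\pi s^2}\int_{s\le|y|\le2s}|\hat\nu(y)|^2\,dy\qquad(s>0).$$

**Lemma A.2.** *Suppose every $L$-cell has $\nu$-mass at most $\omega$. Then $\psi(s)\le C\omega$ for $s\ge L$. Moreover, there is a random variable $\ell\ge0$ with*
$$\mathbb E\ell^2\le C\omega L^2,\qquad \psi(s)\le C\omega+\mathbb P(\ell\ge s)\quad\text{for all }s\ge0.$$

*Proof.* For $s\ge L$, majorize by a Gaussian and then sum over cells:
$$\int_{|y|\le2s}|\hat\nu|^2\le C\int|\hat\nu(y)|^2e^{-\pi|y|^2/s^2}dy=Cs^2\iint e^{-\pi s^2|\xi-\xi'|^2}d\nu\,d\nu\le C\omega s^2.\tag{3}$$
This proves the first claim.

Let $\tau$ be uniform on $[0,1]$ and put $\ell=\sup\{s\in[0,L]:\psi(s)\ge\tau\}$. Then $\mathbb P(\ell\ge s)\ge\psi(s)$ for $s\le L$. With $L_j=2^{-j}L$,
$$\mathbb P(L_j/2<\ell\le L_j)\le\sup_{L_j/2\le s\le L_j}\psi(s)\le CL_j^{-2}\int_{L_j/2\le|y|\le2L_j}|\hat\nu|^2 .$$
Multiply by $L_j^2$ and sum over $j\ge0$. The annuli have bounded overlap, so (3) at $s=L$ bounds $\mathbb E\ell^2$. ∎

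For a pixel $x$, let $\mathcal E_{\rm row}(x)$ be the average of $\psi(|x-y|)$ over the pixels $y$ in the row of $x$ under $\sigma$. Define $\mathcal E_{\rm col}(x)$ likewise, and set
$$\mathcal E=m^{-2}\sum_{x\in G}\min\{\mathcal E_{\rm row}(x),\mathcal E_{\rm col}(x)\},\qquad \Gamma=\max_{P,Q}\int\|PW_\xi Q\|_F^2\,d\nu(\xi).$$

**Lemma A.3.** *For every layout, $\mathbb E_g\Gamma^2\le8R\,\mathcal E$.*

*Proof.* Let $G'=\{x:\mathcal E_{\rm row}(x)\le\mathcal E_{\rm col}(x)\}$. This set does not depend on $g$. Split $W_\xi=W'_\xi+W''_\xi$ into its entries on $G'$ and off $G'$. Then $\Gamma\le2\Gamma'+2\Gamma''$, where
$$\Gamma'=\max_Q\int\|W'_\xi Q\|_F^2\,d\nu,\qquad\Gamma''=\max_P\int\|PW''_\xi\|_F^2\,d\nu .$$

Let $\Sigma_i$ be the second-moment matrix of row $i$ of $W'_\xi$ under $\nu$. Its entries have modulus $m^{-2}|\hat\nu(g(x-y))|$ for $x,y\in G'$ in that row, and vanish otherwise. Since $\|Q\|_F^2\le R$, Cauchy–Schwarz gives
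$$\Gamma'^2=\max_Q\Big(\sum_i\operatorname{tr}(Q\Sigma_i)\Big)^2\le Rm_1\sum_i\|\Sigma_i\|_F^2 .$$
Each row has $m_2$ pixels and $m_1m_2=m^2$. Hence $\mathbb E_g\Gamma'^2\le Rm^{-2}\sum_{x\in G'}\mathcal E_{\rm row}(x)$. The same argument bounds $\mathbb E_g\Gamma''^2$ by the column sum over $G\setminus G'$. Finally, $\Gamma^2\le8(\Gamma'^2+\Gamma''^2)$. ∎

### Proof of Proposition 4.3

Take $L=m/\sqrt n$ for the general bounds and $L=m$ for the square-layout bound. We may assume $T_L(n)>0$.

*Flattening.* Let $w>0$ be the mass of the $n$-th heaviest $L$-cell. Scale $\mu$ down on each heavier cell until that cell has mass $w$. The resulting measure has mass $nw+T_L(n)$. Normalize it to a probability measure $\nu$. Then every $L$-cell has $\nu$-mass at most $1/n$, and $\mu\ge T_L(n)\nu$. By (1),
$$\mathcal L_\sigma(R)\ge(1-\Gamma)\,T_L(n).$$
It suffices to prove $\mathcal E\le C/n$. Indeed, Lemma A.3 then gives $\mathbb E_g\Gamma\le C\sqrt{R/n}$ and $\mathbb P(\Gamma>\delta)\le CR/(n\delta^2)$.

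Let $\alpha_x(t)$ and $\beta_x(t)$ be the fractions of the row and of the column of $x$ that lie within distance $t$ of $x$. Lemma A.2 gives
$$\mathcal E_{\rm row}(x)\le\frac Cn+\mathbb E\alpha_x(\ell),\qquad \mathcal E_{\rm col}(x)\le\frac Cn+\mathbb E\beta_x(\ell),\qquad \mathbb E\ell^2\le\frac{CL^2}n .$$

*The square layout.* A column consists of $m$ points of a translate of $\sqrt m\,\mathbb Z^2$. Thus $\beta_x(t)\le(1+2t/\sqrt m)^2/m$. With $L=m$, we get $\mathbb E\beta_x(\ell)\le C(1/m+1/n)\le C/n$.

*An arbitrary layout.* Both $\alpha_x$ and $\beta_x$ are nondecreasing, so the sets $\{t:\alpha_x(t)>1/n\}$ and $\{t:\beta_x(t)>1/n\}$ are nested. If the first is contained in the second, then $\alpha_x(t)\le1/n+n\alpha_x(t)\beta_x(t)$ for every $t$. Otherwise the same bound holds for $\beta_x(t)$ for every $t$. In both cases,
$$\min\{\mathcal E_{\rm row}(x),\mathcal E_{\rm col}(x)\}\le\frac Cn+n\,\mathbb E[\alpha_x(\ell)\beta_x(\ell)].\tag{4}$$

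The quantity $m^2\sum_x\alpha_x(t)\beta_x(t)$ counts triples $(x,y,z)$ in which $y$ is in the row of $x$, $z$ is in the column of $x$, and both are within distance $t$ of $x$. The pair $(y,z)$ determines $x$, because a row and a column meet once. It also satisfies $|y-z|\le2t$. There are therefore at most $m^2(4t+1)^2$ triples, and
$$\sum_{x\in G}\alpha_x(t)\beta_x(t)\le(4t+1)^2 .$$
Average (4) over $x$ and use $\mathbb E\ell^2\le Cm^2/n^2$ and $n\le m$:
$$\mathcal E\le\frac Cn+\frac{Cn}{m^2}\Big(1+\frac{m^2}{n^2}\Big)\le\frac Cn .\qquad∎$$

### Proof of Theorem 4.4

If $KR>m$, the left side of (i) is zero. Otherwise take $n=\lceil C'\delta^{-3}R\rceil$, where $C'$ is the constant in Proposition 4.3. When the constant in $K$ is large enough, $n\le m$ and $KR$ meets the rank requirements of Proposition 4.2(a) and (b). Combine (a) with the general lower bound to get (i). Combine (b) with the square-layout bound to get (ii). ∎

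### Proof of Theorem 4.6

*Necessity.* All three ranks lie in $[1,m]$, so the exponents lie in $[0,1]$. Suppose $a<1$, take a small $\gamma>0$, and put $R=m^{a+\gamma}$ and $n=\lceil CR\rceil$. With probability tending to one, $\mathcal L_{\rm match}(R)\le1/8$. Proposition 4.3 with $\delta=1/2$ then forces the deterministic bound $T_{m/\sqrt n}(n)\le1/4$ for large $m$.

An $(m/\sqrt n)$-cell meets at most $9n$ of the $m$-cells, so $T_m(9n^2)\le1/4$ as well. Proposition 4.2(c) and (b), with $k=2$, give $R_{\rm raw}(1/2)\le Cn^{3/2}$ and $R_{\rm sq}(1/2)\le Cn^2$. Letting $\gamma\to0$ yields $b\le3a/2$ and $c\le2a$. Both are trivial if $a=1$.

The same argument, started from the raw layout and finished with Proposition 4.2(a), gives $a\le b$. Started from the square-layout lower bound and finished with (b), it gives $b\le c$.

*Sufficiency.* Round $m^a,m^b,m^c$ up to powers of four $A,B,S$. Then $A\le B\le S\le m$, $S\le A^2$ and $B\le4A^{3/2}$. Define
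$$I=\Big\{\frac{B}{\sqrt A}\,i+\frac{A}{\sqrt S}\,j:\ 0\le i<\sqrt A,\ 0\le j<\sqrt{S/A}\Big\},$$
with $i,j$ integers. Let $\mu$ be uniform on $(I\times I)/m$, translated to be symmetric. It has $S$ atoms, arranged in $A$ clusters of side less than $\sqrt A/m$, inside a square of side less than $B/m$.

An interval of length $w$ contains at most $(2+w\sqrt A/B)\min\{1+w\sqrt S/A,\sqrt{S/A}\}$ points of $I$. Hence a square of side $w/m$ has mass at most
$$C\Big(\frac1S+\min\Big\{\frac1A,\frac{w^2}{A^2}\Big\}+\min\Big\{1,\frac{w^2}{B^2}\Big\}\Big).\tag{5}$$

For $n=4A$ we have $T_{m/\sqrt n}(n)=0$. For $n\le A$, (5) gives $T_{m/\sqrt n}(n)\ge1-Cn/A$. Likewise $T_m(S)=0$ and $T_m(n)\ge1-Cn/S$. By Propositions 4.2 and 4.3, the matched and square exponents are $a$ and $c$.

Since $T_{m/B}(4)=0$, Proposition 4.2(c) bounds the raw exponent by $b$. For the reverse bound, take $\nu=\mu$. Lemma A.2 with $L=t$ bounds $\psi(t)$ by a constant times (5) at $w=m/t$. Using $\int_0^\infty\min(x,y/s^2)\,ds=2\sqrt{xy}$, the raw layout satisfies
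$$\mathcal E\le\frac1m\Big(1+2\sum_{t=1}^m\psi(t)\Big)\le C\Big(\frac1m+\frac1S+\frac1{A^{3/2}}+\frac1B\Big)\le\frac CB .$$
By Lemma A.3, $\mathcal L_{\rm raw}(R)=1-\Gamma\to1$ in probability whenever $R=o(B)$. ∎

### Proof of Theorem 4.7

Put $\theta=1-p_{\rm miss}$. We show that, for integers $1\le n\le q^2$ and $k\ge1$, with $L=m/\sqrt n$,
$$\mathbb E\hat{\mathcal L}\le T_L(n)+2^{-k}+\frac{Ck}{\sqrt\theta}\Big(\frac{\sqrt n}q+\frac1{\sqrt N}\Big).\tag{6}$$
Since $n\le q^2\le m$, Proposition 4.3 gives $T_L(n)\le\min_\sigma\mathbb E_g\mathcal L_\sigma(R_0)+C\sqrt{R_0/n}$. The theorem then follows with $n=\lceil CR_0/\delta^2\rceil$ and $k=\lceil\log_2(4/\delta)\rceil$.

*Setup.* Use the spectral representation $F(x)=\int e(\xi\cdot x)\,dZ(\xi)$. The transposed patch matrix, divided by $m$, is $X=\int u_\xi v_\xi^\top dZ$. Let $Y$ be its zero-filled version divided by $\theta$. Averaging over the mask turns $Y$ into $X$, and $\mathbb E\|Y\|_F^2=1/\theta$.

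Let $\Delta$ range over the $n$ heaviest $L$-cells, omitting cells of mass zero. Since $p\le L$, Lemma A.1 applies to a patch. Put $\tilde u_\xi=Q_\Delta u_\xi$ for $\xi\in\Delta$, and $\tilde u_\xi=0$ outside these cells. Define
$$\tilde X=\int\tilde u_\xi v_\xi^\top dZ,\qquad A=\sum_\Delta\mu(\Delta)Q_\Delta,\qquad d\lambda(\xi)=\|A^{-1/2}\tilde u_\xi\|^2\,d\mu(\xi),$$
with the inverse taken on the range of $A$. Then $\operatorname{tr}A\le Ck^2$ and $\operatorname{rank}A\le Ck^2n$. For $\xi\in\Delta$ we have $A\succeq\mu(\Delta)\tilde u_\xi\tilde u_\xi^*$, so $\|A^{-1/2}\tilde u_\xi\|^2\le1/\mu(\Delta)$. Thus $\lambda$ has mass at most one on each $L$-cell and total mass at most $n$.

Over the $N$ samples, set
$$\hat B=\frac1N\sum_iY_i\tilde X_i^*,\qquad B=\mathbb E[\hat B\mid g]=\int u_\xi\tilde u_\xi^*\,d\mu .$$
With $J=I-\hat V\hat V^\top$,
$$\hat{\mathcal L}=\int u_\xi^*Ju_\xi\,d\mu\le T_L(n)+2^{-k}+|\operatorname{tr}(J\hat B)|+\|\hat B-B\|_* .\tag{7}$$

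*The trace term.* Let $\mathbf Y=N^{-1/2}[Y_1\cdots Y_N]$, and define $\tilde{\mathbf X}$ likewise. The projection $J$ removes the top $q^2$ singular directions of $\mathbf Y$, so $\|J\mathbf Y\|_2\le\|\mathbf Y\|_F/q$. The columns of $\tilde{\mathbf X}$ lie in the range of $A$, so $\|\tilde{\mathbf X}\|_*\le Ck\sqrt n\,\|\tilde{\mathbf X}\|_F$. Since $\mathbb E\|\tilde{\mathbf X}\|_F^2\le1$, Cauchy–Schwarz gives
$$\mathbb E|\operatorname{tr}(J\hat B)|\le\frac{Ck\sqrt n}{q\sqrt\theta}.$$

*The fluctuation term.* We have $\|\hat B-B\|_*\le\sqrt{\operatorname{tr}A}\,\|(\hat B-B)A^{-1/2}\|_F$. By independence of the samples given $g$,
$$N\,\mathbb E\|(\hat B-B)A^{-1/2}\|_F^2=\mathbb E\|(X\tilde X^*-B)A^{-1/2}\|_F^2+\mathbb E\|(Y-X)\tilde X^*A^{-1/2}\|_F^2 .\tag{8}$$
Each entry of $X$ has variance $m^{-2}$, and each column of $A^{-1/2}\tilde X$ has mean squared norm at most $n/q^2$. Independence of the mask entries and Gaussian fourth moments show that the second term of (8) equals
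$$\frac{1-\theta}\theta\sum_{i,j}\mathbb E\big[X_{ij}^2\|A^{-1/2}\tilde X_{\cdot j}\|^2\big]\le\frac{3n}{\theta q^2}\le\frac3\theta .$$

For the first term, consider a finite sum $h(\xi,\xi')=\sum_jf_j(\xi)\overline{f'_j(\xi')}$. By Wick's formula, the variance of $\sum_j(\int f_j\,dZ)\overline{(\int f'_j\,dZ)}$ is
$$\iint|h|^2d\mu\,d\mu+\iint h(\xi,\xi')\overline{h(-\xi',-\xi)}\,d\mu\,d\mu\le2\iint|h|^2d\mu\,d\mu .$$
Applying this entrywise bounds the first term of (8) by
$$2\,\mathbb E_g\iint|v_{\xi'}^*v_\xi|^2\,d\mu(\xi)\,d\lambda(\xi').$$
Although $\lambda$ depends on $g$, it is dominated by the fixed measure $\lambda_0=\sum_\Delta\mu|_\Delta/\mu(\Delta)$. We may therefore replace $\lambda$ by $\lambda_0$ and average the kernel over $g$. We claim that
$$\mathbb E_g|v_{\xi'}^*v_\xi|^2\le C(1+m|\xi-\xi'|)^{-3}+Cq^{-2}.\tag{9}$$

The kernel equals $\phi(z_1)\phi(z_2)$, where $\phi(t)=\sin^2(\pi qt)/(q^2\sin^2\pi t)$ and $z=p\bar g(\xi-\xi')$. The point $z$ is uniform on the annulus with radii $s=p|\xi-\xi'|$ and $2s$. The function $\phi$ is at most one and has integral $1/q$ over a period. It also satisfies $\phi(t)\le(2qt)^{-2}$ for $|t|\le1/2$.

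- If $s\ge1/4$, cover the annulus by $Cs^2$ unit squares. The average is at most $Cq^{-2}$.
- If $0<s<1/4$, the annulus lies in $[-\frac12,\frac12]^2$ and some $|z_j|\ge s/\sqrt2$. The integral is at most $C/(q^3s)$, so the average is at most $C(qs)^{-3}$.

Since $qs=m|\xi-\xi'|$, this proves (9).

As $L\le m$, each $m$-cell has $\lambda_0$-mass at most four. Integrating (9) against $\lambda_0$ therefore gives at most $C(1+n/q^2)\le C$, uniformly in $\xi$. Thus (8) is at most $C/\theta$, and $\mathbb E\|\hat B-B\|_*\le Ck/\sqrt{\theta N}$. Substituting into (7) proves (6). ∎

### Proof of Proposition 4.8

By (1), each loss is 1-Lipschitz in $f\in L^1$, and so is each claimed limit. Passing to Fejér means, we may assume that $f$ is a nonnegative trigonometric polynomial of fixed degree $D$.

Let $\Sigma$ be the covariance matrix of the pixels. For $m=pq$, let $\Sigma_p^\circ$ be the two-dimensional circulant matrix on a $p\times p$ patch with eigenvalues $f(i/p,j/p)$. The matrices $\Sigma$ and $I_{q^2}\otimes\Sigma_p^\circ$ agree in every row whose pixel is farther than $D$ from a patch boundary. Both have norm at most $\|f\|_\infty$. Their difference therefore has nuclear norm $O(m^2/p)$, and we may replace one by the other as $p\to\infty$.

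With $p\times p$ patches, the retained fraction becomes $m^{-2}\operatorname{tr}P\cdot\operatorname{tr}(Q\Sigma_p^\circ)$. By Ky Fan's principle and Riemann sums, its maximum is
$$\min(1,R/q^2)\,\Lambda(R/p^2)+o(1).$$
Taking $p=q=\sqrt m$ gives the square limit, and taking $q^2=R$ gives the matched limit. Taking $q=1$ and replacing $R$ by $R^2$ gives the PCA limit.

For the raw layout, replace $\Sigma$ by $\Sigma_m^\circ$, and let $\chi_i$ be the unit Fourier vectors in $\mathbb C^m$. The retained fraction becomes
$$m^{-2}\sum_{i,j}f(i/m,j/m)\,\|P\chi_i\|^2\,\|Q\chi_j\|^2 .$$
Each sequence of weights is even, takes values in $[0,1]$, and sums to at most $R$. The limit superior is thus at most the supremum of $\iint f(s,t)\alpha(s)\beta(t)\,ds\,dt$ over even functions $\alpha,\beta:\mathbb T\to[0,1]$ with integrals at most $\sqrt\rho$. Optimizing one function at a time replaces both by indicators of symmetric sets of measure $\sqrt\rho$.

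Conversely, approximate any two such sets by symmetric finite unions of intervals of slightly smaller measure. The projections onto the corresponding Fourier vectors are real, have rank at most $R$ for large $m$, and approach the claimed value. ∎
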